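# The Price of Removing the Plateau: Bias Gaps Forced by Weight Norm in Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Along the segment from initialization to a trained deep classifier, the training error often stays near chance until the very end. Wang, Wang, Zhou and Ge (2023) explained this plateau by a gap between the last-layer biases. They assumed the gap for fully connected networks and derived it from the order of learning in a two-layer model. We ask how much weight norm a network must spend to avoid the plateau, and find an answer that does not depend on the data. On any balanced dataset of distinct unit vectors, a deep ReLU network that reaches accuracy $n/k$ at position $\alpha$ of the segment from the origin needs $\min\{2,\alpha^{-2(n-1)}\}$ times the smallest squared norm compatible with its margin. This factor is exact in the large-depth limit. In particular, the bias gap is forced below the factor two, and the high-error stretch lengthens with the number of classes $k$. We then locate the drop in error for the cheapest depth-$r$ networks on orthonormal data. It occurs at distance $\Theta(1/(rk))$ from the endpoint for ReLU networks with $r\gtrsim\log k$, and at distance $e^{-r/4+o(r)}$ for linear networks with $r\ll\log k\le e^{o(r)}$.

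## 1 Introduction

Linear interpolation between initial and trained parameters is one of the simplest probes of a loss landscape (Goodfellow et al., 2015). For deep image classifiers it shows a long plateau followed by an abrupt drop (Frankle, 2020). Wang et al. (2023) identified a mechanism. At position $\alpha$, the signal of a depth-$r$ network is scaled by $\alpha^r$ and its last-layer bias only by $\alpha$. If one bias exceeds the others, its class is predicted everywhere until the signal catches up.

Why should the biases differ on balanced data? For fully connected networks, Wang et al. take this as a hypothesis (their Assumption 1). In their two-layer model the gap comes from random differences in the times at which classes are learned. This suggests that the plateau is an accident of training, and that an equally good network without it might exist.

In this paper we ask what such a network would cost, measured by the squared weight norm needed for a given margin. This is the quantity that weight decay on the weights minimizes.

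### 1.1 Our results

Our first result (Section 3) gives the trade-off between norm and plateau length.

**Claim 1 (informal).** *On any dataset, a sufficiently deep ReLU network that classifies $n$ classes correctly at position $\alpha$ costs at least $\min\{2,\alpha^{-2(n-1)}\}$ times the optimum, and this price can be attained.*

Theorems 1 and 2 make this precise. The intuition is that carrying one nonnegative number through a layer costs one unit of squared norm, while carrying two numbers costs two. A network that cannot afford two must place the classes on a half-line, and only distinct biases can cut a half-line into $k$ pieces. Interpolation slides every sample toward zero, across the regions of other classes. To keep many samples in their own regions, the regions must grow geometrically, which is expensive.

Our second result (Section 4) describes the cheapest networks at finite depth, on the noiseless version of the dataset of Wang et al.

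**Claim 2 (informal).** *For the cheapest networks, a typical class becomes correct only at $1-\alpha=\Theta(1/(rk))$ for ReLU networks of depth $r\gtrsim\log k$, and only at $1-\alpha\approx e^{-r/4}$ for linear networks of depth $r\ll\log k$.*

See Theorems 3 and 5. In comparison, the plateau guaranteed by Wang et al. has no explicit dependence on $k$, and it ends at $1-\alpha=\Theta(1/r)$ when their ratio of bias gap to signal is a constant below one. For linear networks we also relate each class's bias to the position where it becomes correct. This relation holds at every local minimum that fits the data with confidence, so it applies to limits of gradient flow (Theorem 4).

### 1.2 Related works

**Linear interpolation.** Frankle (2020) and Vlaar and Frankle (2022) study interpolation curves empirically. Lucas et al. (2021) give sufficient conditions for a monotone loss. The closest work is Wang et al. (2023), from which we take the architecture and the comparison of $\alpha^r$ with $\alpha$. We prove their bias-gap assumption from a sharp norm condition, and we also bound the error curve after it leaves chance level.

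**Low-rank bias of depth.** Timor et al. (2023) and Jacot (2023) show that very deep ReLU networks of small norm are approximately of rank one. The idea that the cost per layer counts dimensions is Jacot's, as is the observation that rank one arranges classes along a line. Bantzis et al. (2025) use the fact that ReLU preserves rank one when the right factor is nonnegative, and so do we. These two papers bound the ratio of the second to the first singular value of hidden activations by $O(r^{-1/4})$, for optimal networks or optimal escape directions. Our Lemma 1 gives an exponential contraction for every network, which is what identifies the constant two.

**Neural collapse.** At depth two, optimal classifiers with unconstrained features form a simplex and have equal biases (Zhu et al., 2021). Depth makes collapse suboptimal (Súkeník et al., 2024; Garrod and Keating, 2024) and has been linked to softmax codes (Garrod et al., 2026). Jiang et al. (2024) relate classification with many classes to spherical codes. Garrod and Keating note that points on a circle classify without biases, a construction we use in Theorem 2. These works concern the geometry of the trained network, whereas our subject is its interpolation curve.

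## 2 Preliminaries

**Network and data.** For $r\ge3$ we consider
$$g(x)=h(x)+b,\qquad h(x)=V_r\,\sigma(V_{r-1}\cdots\sigma(V_1x)\cdots),\tag{1}$$
where $\sigma$ is ReLU or the identity. The dataset has $N$ unit vectors in $k\ge2$ classes of equal size. The matrix $X$ has the samples as columns, and $H$ has the columns $h(x)$. A sample is *correct* if its own logit is strictly the largest.

**Cost.** The *margin* $\gamma$ is the minimum of $g_j(x)-g_i(x)$ over classes $i\neq j$ and samples $x$ of class $j$. When $\gamma>0$, set
$$\kappa=\frac{1}{r\,\gamma^{2/r}}\sum_l\|V_l\|_F^2,\qquad \Pi=\prod_l\|V_l\|_F,\qquad Q=\frac{\|X\|\,\Pi}{\gamma}.$$
We call $\kappa$ the *cost*. It is invariant under the scaling $(V,b)\mapsto(tV,t^rb)$. By the AM–GM inequality, $\kappa\ge(\Pi/\gamma)^{2/r}$. Rescaling the layers to equal norms gives equality without changing $h$.

**Linear interpolation.** We interpolate from the origin. The network at $\alpha\in(0,1]$ is
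$$g^{[\alpha]}=\alpha\,(\beta h+b),\qquad \beta:=\alpha^{r-1}.\tag{2}$$
Apart from ties, this gives the predictions in the limit of small initialization. It also gives them for any fixed initialization and endpoint $(tV,t^rb)$ as $t\to\infty$, since the interpolated logits divided by $t^r$ converge to (2).

**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm and $s_1\ge s_2\ge\cdots$ for singular values, padded with zeros. Logarithms are natural unless a base is shown.

## 3 The price of shortening the plateau

We begin with two inequalities that hold however the network was obtained. The proofs for this section are in Appendix A.

**Theorem 1.** *Consider a ReLU network (1) of any widths with margin $\gamma>0$.*

1. *For all distinct classes $i,j$, we have $|b_i-b_j|\ge(1-2^{1-r/2}Q)\,\gamma$.*
2. *If $Q\le2^{r/2-3}$, then for $\alpha\in(0,1)$ the number of classes containing a correct sample at $\alpha$ is at most*
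$$1+\frac{\log(3Q)}{(r-1)\log(1/\alpha)},$$
*even if ties are counted as correct.*

The first part proves the bias-gap assumption whenever $Q<2^{r/2-1}$, and it separates every pair of biases. The threshold is sharp up to a factor $\sqrt2$. Indeed, on the inputs $e_1,e_2$, take $V_l=I_2$ for $l<r$, $V_r=I_2-\frac12\mathbf 1\mathbf 1^\top$ and $b=0$. Then $Q=2^{(r-1)/2}$.

The bound in the second part does not grow with $k$, so reaching accuracy $1/2$ requires $1-\alpha=O(\log(3Q)/(rk))$ when $k\ge3$. The next theorem shows that the bound is asymptotically exact. Let $\kappa_r(\alpha,n)$ be the infimum of the cost over depth-$r$ ReLU networks with positive margin whose accuracy at $\alpha$ is at least $n/k$.

**Theorem 2.** *Suppose the samples have pairwise distances at least $\eta>0$, the depth is $r\ge4$, and the hidden widths are at least $3N$. There is an absolute constant $C$ such that for all $\alpha\in(0,1)$ and $1\le n\le k$,*
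$$(64N)^{-1/r}\;\le\;\frac{\kappa_r(\alpha,n)}{\min\{2,\ \alpha^{-2(n-1)}\}}\;\le\;(2N/\eta)^{C/r}.$$

A class with the largest bias is correct at every $\alpha$, because $\beta h+b=\beta g+(1-\beta)b$. So $n=1$ imposes no constraint, and the optimal cost tends to $1$ as $r\to\infty$.

In this limit, a budget $\kappa<2$ keeps the error at exactly $1-1/k$ until $\alpha=\kappa^{-1/2}>1/\sqrt2$. It also keeps the error positive until $\alpha=\kappa^{-1/(2k-2)}$. Any budget above $2$ allows zero error for all $\alpha>0$.

## 4 Where the error drops

In this section, class $j$ consists of the single input $e_j\in\mathbb R^k$. For a network with positive margin, write
$$\mu_{ij}=g_j(e_j)-g_i(e_j),\qquad d_{ij}=H_{jj}-H_{ij},\qquad w_j=\min\Big\{1,\ \min_{i:\,d_{ij}>0}\mu_{ij}/d_{ij}\Big\}.$$
By (2), class $j$ is correct at $\alpha$ exactly when $1-\alpha^{r-1}<w_j$. The *windows* $w_j$ therefore determine the whole error curve. A class with a small window becomes correct at $1-\alpha\approx w_j/(r-1)$.

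### 4.1 ReLU networks

**Theorem 3.** *Let $r\ge6\log_2k+8$, and fix any hidden widths. After relabeling the classes, every ReLU network of minimal cost satisfies $b_1>\dots>b_k$, $b_1-b_2=\gamma$, and*
$$w_1=1,\qquad w_2=\frac12,\qquad \frac1{2j}\le w_{j+1}\le\frac3{4j}\quad(1\le j<k).$$

The error thus leaves chance level exactly at $\alpha=2^{-1/(r-1)}$. The classes then become correct one after another, and half of them wait until $1-\alpha=\Theta(1/(rk))$. The proof is in Appendix B.

### 4.2 Linear networks

For the identity activation we can treat smaller depths and local minima. Let $P_{ij}$ be the softmax probability of class $i$ on input $e_j$, let $\ell_j=-\log P_{jj}$, and define
$$L_\lambda=\sum_j\ell_j+\frac\lambda2\sum_l\|V_l\|_F^2,\qquad\lambda>0.$$

**Theorem 4.** *Consider a linear network (1) of any widths.*

1. *At every critical point of $L_\lambda$ there are vectors $c_1,\dots,c_k$ with $H_{ij}=\langle c_i,c_j\rangle$. Up to a common shift, $b_j=-\frac12(\|c_j\|^2+\ell_j)$.*
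2. *Suppose also that the Hessian is positive semidefinite and that $P_{jj}\ge3/4$ for all $j$. With $\Lambda_j=2+\log\frac{k}{1-P_{jj}}$,*
$$\min\Big\{1,\frac1{2\|c_j\|}\Big\}\le w_j\le\frac{6\Lambda_j^{3/2}}{\|c_j\|}.$$

Up to a logarithmic factor, a class with a very negative bias has window $|b_j|^{-1/2}$. In the second part the $c_j$ are more than one unit apart. So if $H$ has rank $m$, comparing volumes shows that at most $(1+12\max_j\Lambda_j^{3/2}/(1-\alpha^{r-1}))^m$ classes are correct at $\alpha$.

To connect this with training, note that gradient flow on $L_\lambda$ is bounded: the penalty controls the weights, the loss then controls the bias differences, and $\sum_jb_j$ is conserved. Bounded gradient trajectories of an analytic function converge to critical points (Łojasiewicz, 1984). The initial points whose limit has a negative Hessian eigenvalue form a null set (Bah et al., 2022). Hence, for almost every initialization, both parts apply to the limit whenever it has $P_{jj}\ge3/4$ for all $j$.

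For global minima the logarithm disappears and the scale of the windows can be computed. Take global minimizers of $L_\lambda$, center their biases and scale them to margin one. We call any limit point as $\lambda\to0$ a *weight-decay limit*.

**Theorem 5.** *Consider a weight-decay limit of a linear network with hidden widths at least $k$.*

1. *For every $j$, $\ \min\{1,(2H_{jj})^{-1/2}\}\le w_j\le2\,(2H_{jj})^{-1/2}$.*
2. *If $\Gamma=\min\{r,\log k\}$ exceeds an absolute constant, all but an $e^{-\Gamma/2}$ fraction of the classes have $w_j\le16e^{-\Gamma/100}$.*
3. *If $r\to\infty$, $(\log k)/r\to\infty$ and $\log\log k=o(r)$, all but $o(k)$ classes have $w_j=e^{-r/4+o(r)}$.*

The idea is that the network decodes to the nearest point of a sphere packing, and interpolation shrinks each point toward the origin. An optimal packing has no hole on the way, so a point is misclassified once it has moved by one unit. It remains to find the radius of the packing, which is possible without solving the packing problem. The proofs are in Appendix C.

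## 5 Conclusion

In deep ReLU networks, the bias gap and the error plateau are forced by small weight norm, and removing them doubles the squared norm. The number of classes is a further cause of long plateaus, alongside depth and initialization scale.

The results have limits. They concern networks whose only bias is in the last layer and is not penalized. Unregularized gradient flow can instead favor small biases (Kunin et al., 2023). We do not prove that training reaches cost below two, and the upper bound in Theorem 4 can be vacuous at local minima of high rank. Theorem 2 is sharp only when $r\gg\log(2N/\eta)$. Whether ReLU networks with $r\ll\log k$ have exponentially small windows remains open.

## A Proofs for the price of shortening the plateau

We first show that each normalized ReLU layer at least halves the product of the top two singular values. Let $A$ be entrywise nonnegative. By the Perron–Frobenius theorem applied to $A^\top A$, it has a top singular pair $(u,v)$ with $v\ge0$. Write $A=s_1uv^\top+R$.

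**Lemma 1 (Contraction).** *Let $\|V\|_F=1$ and $y=1-\|Vu\|^2$, and let $s_1',s_2'$ be the top singular values of $\sigma(VA)$. Then*
$$\|VA\|_F^2\le(1-y)s_1^2+ys_2^2,\qquad s_2'^2\le\|VR\|_F^2\le ys_2^2,\qquad s_1's_2'\le\tfrac12s_1s_2.$$

**Proof of Lemma 1.** We have $u^\top R=0$, $\|R\|=s_2$ and $\|V(I-uu^\top)\|_F^2=y$. Hence $\|VR\|_F^2\le ys_2^2$. Since $Rv=0$, the first bound follows.

Because $v\ge0$, the matrix $\sigma(s_1Vuv^\top)=s_1\sigma(Vu)v^\top$ has rank at most one. ReLU is 1-Lipschitz, so $\sigma(VA)$ is within Frobenius distance $\|VR\|_F$ of it. This gives the second bound.

Put $p=(1-y)s_1^2$ and $q=ys_2^2$, so that $s_1'^2+s_2'^2\le p+q$ and $s_2'^2\le q$. If $q\le p$, the function $t(p+q-t)$ increases on $[0,q]$, so $(s_1's_2')^2\le pq\le s_1^2s_2^2/4$. If $q>p$, then $1-y<s_2^2/(s_1^2+s_2^2)$, and
$$2s_1's_2'\le p+q=s_2^2+(1-y)(s_1^2-s_2^2)\le\frac{2s_1^2s_2^2}{s_1^2+s_2^2}\le s_1s_2.\qquad\square$$

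Now divide each layer by its Frobenius norm, and let $A_l$ be the resulting activation matrix at hidden layer $l$. The norms $\|A_l\|_F$ are non-increasing, and $\|A_1\|_F\le\|X\|$. Splitting $A_{r-1}$ as above and applying the last layer gives
$$H=az^\top+E,\quad z\ge0,\quad\|z\|=1,\quad Ez=0,\quad\|a\|\le\|H\|_F\le\Pi\|X\|,\quad\|E\|_F\le\Pi\,s_2(A_{r-1}).\tag{3}$$

**Proof of Theorem 1.** We have $s_1(A_1)s_2(A_1)\le\|X\|^2/2$. Applying Lemma 1 to the next $r-2$ layers gives $s_2(A_{r-1})^2\le2^{1-r}\|X\|^2$. So two entries of $E$ differ by at most $\sqrt2\|E\|_F\le\epsilon\gamma$, where $\epsilon=2^{1-r/2}Q$.

Take distinct classes with $a_i\le a_j$, and a sample $x$ of class $i$. Its margin gives
$$(a_j-a_i)z_x+b_j-b_i\le-(1-\epsilon)\gamma.\tag{4}$$
The first term is nonnegative, which proves part 1.

For part 2 we have $\epsilon\le1/4$. If a sample $x'$ of class $j$ is correct or tied at $\alpha$, then $(a_j-a_i)\beta z_{x'}+b_j-b_i\ge-\epsilon\gamma$. Subtracting (4) yields $(a_j-a_i)(\beta z_{x'}-z_x)\ge\gamma/2$. Since $0\le a_j-a_i\le\sqrt2Q\gamma$, we obtain
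$$\beta z_{x'}\ge z_x+\frac1{3Q}.\tag{5}$$
Suppose $n\ge2$ classes contain such a sample. Choose one from each, and order them as $x_1,\dots,x_n$ by the value of $a$. Iterating (5) gives $1\ge z_{x_n}\ge\beta^{-(n-1)}/(3Q)$, which is the claim.

For $n\le1$ it suffices that $Q\ge1$. Adding the margin inequalities of two samples from different classes cancels the biases and gives $2\gamma\le2\|H\|_F\le2Q\gamma$. $\square$

**Proof of Theorem 2.** Let $M=\min\{2,\alpha^{-2(n-1)}\}$.

*Lower bound.* We have $Q\le\sqrt N\kappa^{r/2}$. If $Q>2^{r/2-3}$, then $\kappa\ge2(64N)^{-1/r}$. Otherwise Theorem 1 applies. Accuracy $n/k$ requires correct samples in at least $n$ classes, so $3Q\ge\alpha^{-(r-1)(n-1)}\ge M^{(r-1)/2}$. Hence $\kappa\ge M(18N)^{-1/r}$.

*Recognizing the samples.* Fix a sample $x$. Every other sample $x'$ with $\langle x,x'\rangle>0$ has a component of norm at least $\eta/\sqrt2$ orthogonal to $x$. Let $u$ be a standard Gaussian vector in $x^\perp\cap\operatorname{span}X$. The probability that some such $x'$ has $|\langle u,x'\rangle|<\eta/(2N)$ is at most $1/\sqrt\pi$. The probability that $\|u\|>2\sqrt N$ is at most $1/4$.

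After rescaling, we obtain $u_x\perp x$ with $\|u_x\|\le4N^{3/2}/\eta$ and $|\langle u_x,x'\rangle|\ge1$ for all such $x'$. The second-layer neuron
$$\sigma\big(\sigma(\langle x,\cdot\rangle)-\sigma(\langle u_x,\cdot\rangle)-\sigma(-\langle u_x,\cdot\rangle)\big)$$
equals one on $x$ and zero on every other sample. These two layers have width at most $3N$ and norms polynomial in $2N/\eta$. The third layer can now assign any nonnegative code vector to each class, with Frobenius norm at most $\sqrt N$ times the longest code. We use identity matrices for layers $4,\dots,r-1$.

*Codes on an arc.* Give class $j$ the unit vector in $\mathbb R^2$ at angle $\pi j/(2k)$. Use the same vectors as the rows of $V_r$, and set $b=0$. The margin is $1-\cos(\pi/2k)\ge1/(2k^2)$, and every sample is correct at every $\alpha>0$. Here $\Pi/\gamma\le(2N/\eta)^{O(1)}2^{r/2}$.

*Codes on a half-line.* Set $z_1=0$. Let $z_{j+1}=(z_j+2)/\beta$ for $j<n$, and $z_{j+1}=z_j+2$ for $j\ge n$. Then $z_k\le2k\beta^{-(n-1)}$. At code value $t$, let the $j$-th logit be $jt+b_j$, where $b_{j+1}=b_j-z_j-1$.

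Logit $j+1$ minus logit $j$ equals $t-z_j-1$. So class $1$ wins by at least one at $t=0$, and class $j\ge2$ wins by at least one on $[z_{j-1}+2,z_j]$. The margin is therefore at least one, and classes $1,\dots,n$ are correct at $\alpha$. Here $\Pi/\gamma\le(2N/\eta)^{O(1)}\alpha^{-r(n-1)}$.

In both constructions, equalizing the layer norms gives $\kappa=(\Pi/\gamma)^{2/r}$. The cheaper of the two proves the upper bound. $\square$

## B Proof for the cheapest ReLU networks

**Proof of Theorem 3.** Scale the network to $\gamma=1$. Minimal cost then implies minimal $\Pi$ among networks of margin at least one.

*The scalar problem.* Let $\Pi_1$ be the infimum of $\|a\|\|z\|$ over $z\ge0$, $a$ and $b$ such that the logits $a_iz_j+b_i$ have margin at least one. A network of width one realizes these logits, so $\Pi\le\Pi_1$.

Adding two margin inequalities gives $(a_i-a_j)(z_i-z_j)\ge2$. After relabeling, the increments $\Delta a_j=a_{j+1}-a_j$ and $\Delta z_j=z_{j+1}-z_j$ are therefore positive, and
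$$\Delta a_j\,\Delta z_j\ge2\qquad(1\le j<k).\tag{6}$$
Conversely, (6) gives margin at least one with the biases
$$b_j-b_{j+1}=\Delta a_j\,(z_j+z_{j+1})/2.\tag{7}$$
If (6) is tight, the two margins between classes $j$ and $j+1$ sum to two, so (7) is forced. The choice $z_j=\sqrt2(j-1)$, $a_j=\sqrt2(j-\frac{k+1}2)$ shows that $\Pi_1\le k^3/3$.

*Reduction to the scalar problem.* Let $\zeta=1-\|H\|_F^2/\Pi^2\in[0,1]$. Since $\|X\|=1$, every $A_l$ has $s_1^2\le1$ and $s_2^2\le1/2$. At each layer after the first, Lemma 1 gives $1-\zeta\le1-y/2$, that is, $y\le2\zeta$.

Applying the second bound of Lemma 1 to layers $2,\dots,5$ gives $s_1(A_5)s_2(A_5)\le4\zeta^2$. Applying the third bound to the remaining hidden layers gives $s_2(A_{r-1})\le2^{4-r/2}\zeta\le\zeta/k^3$. So in (3), $\sqrt2\|E\|_F\le\sqrt2\,\zeta/3\le0.48\,\zeta$. Dropping $E$ leaves margin at least $1-0.48\,\zeta$, and thus
$$\Pi_1(1-0.48\,\zeta)\le\|a\|\|z\|\le\|H\|_F\le\Pi_1(1-\zeta/2).$$
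It follows that $\zeta=0$ and $E=0$, and that $(a,z,b)$ solves the scalar problem.

*Optimality conditions.* Rescale so that $\|a\|=\|z\|$. Then $(a,z)$ minimizes $\|a\|^2+\|z\|^2$ subject to (6) and $z\ge0$. Translating $a$ and $z$ shows that $\sum_ia_i=0$ and $z_1=0$. The tail sums $S_j=\sum_{i>j}a_i$ and $T_j=\sum_{i>j}z_i$ are then positive for $1\le j<k$.

Lowering all $a_i$ with $i>j$ slightly reduces the objective, so (6) is tight and (7) holds. In particular the biases decrease, and $b_1-b_2=1$. Shifting both tails while preserving $\Delta a_j\Delta z_j$ gives $S_j\Delta a_j=T_j\Delta z_j$. By (7), the decision boundaries are the midpoints between consecutive $z_j$. Therefore
$$\phi_j:=\frac{S_j}{T_j}=\frac{\Delta z_j}{\Delta a_j}=\frac{(\Delta z_j)^2}2,\qquad w_1=1,\qquad w_{j+1}=\frac{\Delta z_j}{2z_{j+1}}.$$
Since $z_1=0$, this gives $w_2=1/2$.

*The sequence $\phi_j$ increases.* Let $W_j=S_jz_j-T_ja_j$, so that $W_k=0$ and $W_1>0$. Direct calculation gives
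$$W_j-W_{j+1}=T_j\Delta a_j(1-\phi_j^2),\qquad\phi_j-\phi_{j-1}=\frac{W_j}{T_jT_{j-1}},$$
for $1\le j<k$ and $2\le j<k$ respectively. If $\phi_{k-1}\ge1$, downward induction gives $\phi_j\ge1$ and $W_j\le0$ for all $j<k$, contradicting $W_1>0$. So $\phi_{k-1}<1$, and the same induction gives $W_j>0$ and $\phi_{j-1}<\phi_j$. Thus $\Delta z_j$ increases and $\Delta a_j$ decreases.

*The sequence $\phi_j/j$ decreases.* Since $a$ is centered,
$$\frac{kS_j}{j(k-j)}=\sum_{i=1}^{k-1}\omega_j(i)\,\Delta a_i,\qquad\omega_j(i)=\min\Big\{\frac ij,\frac{k-i}{k-j}\Big\}.$$
Each $\omega_j$ sums to $k/2$, and $\omega_{j+1}-\omega_j$ is negative for $i\le j$ and positive for $i>j$. As $\Delta a_i$ decreases, the left side is non-increasing in $j$. The tail average $T_j/(k-j)$ increases, so $\phi_j/j$ decreases.

Together these facts give $\sqrt{i/j}\,\Delta z_j\le\Delta z_i\le\Delta z_j$ for $i\le j$. Summing over $i$ yields $\frac23j\Delta z_j\le z_{j+1}\le j\Delta z_j$, which proves the bounds on $w_{j+1}$. $\square$

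## C Proofs for linear networks

### C.1 Critical points

**Proof of Theorem 4.** *Part 1.* Stationarity in $b$ says that $P$ is doubly stochastic. So $G=I-P$ satisfies $x^\top Gx\ge0$ for all $x$. Stationarity in the weights reads
$$\lambda V_l=(V_r\cdots V_{l+1})^\top G\,(V_{l-1}\cdots V_1)^\top.$$
This gives $V_{l+1}^\top V_{l+1}=V_lV_l^\top$, and hence
$$GH^\top=\lambda V_rV_r^\top=\lambda(HH^\top)^{1/r},\qquad H^\top G=\lambda V_1^\top V_1=\lambda(H^\top H)^{1/r}.\tag{8}$$
Let $H=\sum_as_au_av_a^\top$ be a singular value decomposition with all $s_a>0$, and put $\nu_a=\lambda s_a^{2/r-1}$. By (8), $Gv_a=\nu_au_a$ and $G^\top u_a=\nu_av_a$.

Write $\log P_{ij}=H_{ij}+b_i-\psi_j$. Gibbs' inequality and double stochasticity give
$$0\le\sum_{i,j}P_{ij}\log\frac{P_{ij}}{P_{ji}}=\langle P,H-H^\top\rangle=\sum_as_a\big(v_a^\top Gu_a-\nu_a\big).\tag{9}$$
Consequently,
$$0\le\sum_as_a(u_a-v_a)^\top G(u_a-v_a)=\sum_as_a\big(2\nu_a\langle u_a,v_a\rangle-\nu_a-v_a^\top Gu_a\big)\le2\sum_as_a\nu_a\big(\langle u_a,v_a\rangle-1\big).$$
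So $u_a=v_a$ for all $a$, and $H$ is a Gram matrix. Equality now holds in (9), so $P=P^\top$ and $b_j+\psi_j$ does not depend on $j$. Substituting this into $-\ell_j=H_{jj}+b_j-\psi_j$ proves the bias formula. The formula in turn gives
$$\mu_{ij}=\tfrac12\big(\|c_i-c_j\|^2+\ell_i-\ell_j\big),\qquad-\log P_{ij}=\tfrac12\big(\|c_i-c_j\|^2+\ell_i+\ell_j\big).\tag{10}$$

*Part 2, lower bound.* Fix $j$, and write $\rho=\|c_j\|$ and $d_i=d_{ij}=\langle c_j,c_j-c_i\rangle$. For $i\ne j$ we have $\mu_{ij}\ge\log3>1$. Then (10) gives $1<\|c_i-c_j\|\le2\mu_{ij}$. Thus $d_i\le2\rho\mu_{ij}$, which is the lower bound.

*Part 2, upper bound.* Multiply column $j$ of $V_1$ and row $j$ of $V_r$ by $1+\epsilon$, and subtract $\epsilon\rho^2$ from $b_j$. This is a straight line in parameter space. Along it:

- the margin $\mu_{ij}$ becomes $\mu_{ij}+\epsilon d_i+\epsilon^2\rho^2$;
- on each input $e_i$ with $i\ne j$, only logit $j$ changes, by $-\epsilon d_i$;
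- by (8), the penalty has second derivative $2\sum_iP_{ij}d_i$, which is therefore nonnegative.

Since $P$ is symmetric, the second derivative of $L_\lambda$ at $\epsilon=0$ is at most $2\sum_{i\ne j}P_{ij}(d_i^2+d_i-\rho^2)$. Draw $i\ne j$ with probability $P_{ij}/(1-P_{jj})$. We have shown that
$$\rho^2\le\mathbb E\,d_i^2+\mathbb E\,d_i,\qquad\mathbb E\,d_i\ge0.\tag{11}$$

Let $t_i=-\log P_{ij}$ and $\Lambda=\Lambda_j$. Summing over the at most $k$ values of $i$ gives $\Pr(t_i>\Lambda-2+s)\le e^{-s}$. Hence
$$\mathbb E\,t_i\le\Lambda,\qquad\mathbb E[t_i\mathbf 1_{t_i>2\Lambda}]\le(2\Lambda+1)e^{-\Lambda-2}\le0.1.$$
By the definition of the window, $d_i\le\mu_{ij}/w_j\le t_i/w_j$. So the positive part of $d_i$ has mean at most $\Lambda/w_j$, and $\mathbb E\,d_i\ge0$ implies $\mathbb E|d_i|\le2\Lambda/w_j$. By (10), $|d_i|\le\rho\sqrt{2t_i}$. Splitting the second moment in (11) at $t_i=2\Lambda$ gives
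$$\rho^2\le2\rho\sqrt\Lambda\cdot\frac{2\Lambda}{w_j}+0.2\rho^2+\frac\Lambda{w_j}.$$
For $\rho\ge1$ this implies $w_j\le6\Lambda^{3/2}/\rho$. For $\rho<1$ the bound is trivial. $\square$

### C.2 Global minima

Call a finite set $S$ in a Euclidean space a *packing* if its points are at distance at least one from each other. Define
$$\Sigma_S=\frac1{|S|}\sum_{p\in S}pp^\top,\qquad\mathcal E(S)=\operatorname{tr}\Sigma_S^{2/r}.$$

**Lemma 2 (Reduction to packings).** *Weight-decay limits exist. Each has $H_{ij}=2\langle p_i,p_j\rangle$ and, up to a shift, $b_j=-\|p_j\|^2$, where $\{p_1,\dots,p_k\}$ minimizes $\mathcal E$ among all packings of size $k$.*

**Proof of Lemma 2.** We first use the standard margin argument (Wei et al., 2019). Minimizers exist because $L_\lambda$ is coercive once the biases are centered. Scaling up a fixed network of positive margin shows that $\min L_\lambda\to0$, so the margin $\gamma_\lambda$ of a minimizer tends to infinity. Let $\kappa_\lambda$ be its cost.

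Scale any network of cost $\kappa$ to have the same penalty as the minimizer. Its margin becomes $\gamma'=\gamma_\lambda(\kappa_\lambda/\kappa)^{r/2}$, and comparing losses gives $\frac12e^{-\gamma_\lambda}\le k^2e^{-\gamma'}$. Hence $\limsup\kappa_\lambda\le\kappa$. The normalized weights are thus bounded, and the margin inequalities bound the centered biases. So limit points exist and have minimal cost.

Dividing the formulas of Theorem 4(1) by $\gamma_\lambda$ and passing to the limit gives the stated form. The margins are then $\|p_i-p_j\|^2$. By (8) and the equality of the layer norms, the cost is $\operatorname{tr}H^{2/r}=(2k)^{2/r}\mathcal E$. Conversely, any packing of size $k$ is realized with at most the corresponding cost by taking $V_l=H^{1/r}$, padded with zeros. $\square$

**Lemma 3 (Counting).** *Let $S$ be a packing, let $\tau_a$ be the positive eigenvalues of $\Sigma_S$, and let $D^{1-2/r}\ge32^{2/r}\mathcal E(S)$. Put $y_a=\frac12\log(32D\tau_a)$ and $B=\{a:y_a>0\}$. Then*
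$$\sum_ae^{4y_a/r}\le D,\qquad\sum_{a\in B}(y_a+1)\ge\log(|S|/2).$$

**Proof of Lemma 3.** The first inequality restates the assumption on $D$, and it implies $|B|\le D$. Work in an eigenbasis of $\Sigma_S$. For $a\notin B$ we have $e^{2y_a}\le e^{4y_a/r}$, so $\sum_{a\notin B}\tau_a\le1/32$.

By Markov's inequality, at least half of the points have norm at most $1/4$ in the coordinates outside $B$. Their projections onto the coordinates in $B$ are at least $\sqrt3/2$ apart. Cubes of side $s=\sqrt{3/(4D)}$ centered at these projections therefore have disjoint interiors.

The uniform distribution on the union of the cubes has entropy at least $\log(|S|/2)+|B|\log s$. Its $a$-th coordinate has variance at most $2\tau_a+s^2/12\le s^2e^{2y_a}/6$. The Gaussian maximizes entropy at a given variance, so the entropy is at most $\sum_{a\in B}\big(\log s+y_a+\frac12\log\frac{\pi e}3\big)$. The last constant is below one. $\square$

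**Proof of Theorem 5.** *Part 1.* By Lemma 2, the class predicted for $e_j$ at $\alpha$ is the index of the point nearest to $\beta p_j$. This point is $p_j$ whenever $(1-\beta)\|p_j\|<1/2$, which gives the lower bound.

The upper bound states that $w_j\le1/\|p_j\|$, so we may assume $\|p_j\|>1$. Take $\beta=1-1/\|p_j\|$. Replacing $p_j$ by $\beta p_j$ subtracts a nonzero positive semidefinite matrix from $\Sigma$, and so strictly lowers $\mathcal E$. By optimality the result is not a packing of size $k$. Hence some $i\ne j$ has $\|p_i-\beta p_j\|<1=\|p_j-\beta p_j\|$, and class $j$ is misclassified.

*A bound on the optimum.* Let $K=\log k$ and $m=\lceil4K/r\rceil$. Take a maximal packing in the ball of radius $k^{1/m}$ in $\mathbb R^m$. Unit balls around its points cover that ball, so it has at least $k$ points. By concavity, the optimal value therefore satisfies
$$\mathcal E_*\le m\,(k^{2/m}/m)^{2/r}\le e\,m^{1-2/r}.$$

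Let $S$ consist of at least $\epsilon k>2$ points of the optimal packing. Then $\Sigma_S\preceq\Sigma/\epsilon$, so Lemma 3 applies with
$$D=m\exp\Big(\frac{r+2\log(32/\epsilon)}{r-2}\Big).$$
Let $K'=\log(|S|/2)$, and let $\bar y$ be the mean of $y_a$ over $B$. Lemma 3 and Jensen's inequality give
$$\bar y+1\ge\frac{K'}{|B|}\ge\frac{K'}D,\qquad\max_{p\in S}\|p\|^2\ge\operatorname{tr}\Sigma_S\ge\frac{|B|}{32D}e^{2\bar y}\ge\frac{K'}{32D}\cdot\frac{e^{2\bar y}}{\bar y+1}.\tag{12}$$

*Part 2.* Take $\epsilon=e^{-\Gamma/2}$. For large $\Gamma$ we have $D\le8m\le40K/\Gamma$ and $K'\ge0.4K$, so $K'/D\ge\Gamma/100\ge1$. Since $e^{2t}/t$ increases for $t\ge1$, (12) shows that $S$ contains a point with
$$\|p\|\ge e^{K'/D-1}/\sqrt{32}>e^{\Gamma/100}/16.$$
So fewer than $\epsilon k$ points have norm at most $e^{\Gamma/100}/16$. Part 1 completes the argument.

*Part 3, most points are long.* Take $\epsilon=1/r$ and set $t_a=4(y_a+1)/r$. Lemma 3 gives
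$$\sum_{a\in B}e^{t_a}\le(1+o(1))\,e\,m,\qquad\sum_{a\in B}t_a\ge(1-o(1))\,m.\tag{13}$$
By Jensen's inequality, the mean $\bar t$ satisfies $e^{\bar t}/\bar t\le e+o(1)$. This forces $\bar t\to1$, and then $|B|\ge(1-o(1))m$. By (12), $S$ contains a point of norm at least $e^{r/4-o(r)}$. Taking $S$ to be the $\lceil k/r\rceil$ shortest points shows that all but $o(k)$ points are this long.

*Part 3, most points are no longer.* Now let $S$ be the whole packing, with largest eigenvalue $\tau_1$. By (13), the nonnegative numbers $e^{t_a}-et_a$ have mean $o(1)$ over $B$. So some index $a$ has $t_a\to1$. Since $D$ and $\mathcal E_*$ are $e^{o(r)}$, this index has $\tau_a=e^{r/2+o(r)}$. We claim that $\tau_1=e^{r/2+o(r)}$ as well, and we may assume $a\ne1$.

Write $p(c)$ for the $c$-th coordinate of $p$ in the eigenbasis. Over the packing, the function
$$F(p)=\sum_{c\ne1,a}\tau_c^{2/r-1}p(c)^2$$
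has mean $\mathcal E'=\mathcal E_*-\tau_1^{2/r}-\tau_a^{2/r}$. By Markov's inequality, at least a fraction $1/(2\mathcal E_*+2)$ of the points satisfy
$$F(p)\le\mathcal E'+1,\qquad p(1)^2\le4(\mathcal E_*+1)\tau_1,\qquad p(a)^2\le4(\mathcal E_*+1)\tau_a.$$
By pigeonhole, at least $k/J^2$ of them have $(p(1),p(a))$ in a common unit square, for some integer $J=(\tau_1\tau_a)^{1/4}e^{o(r)}$.

Translate this cluster, in those two coordinates only, to each position of a $J\times J$ grid of spacing two inside $[0,2J]^2$. Keep any $k$ of the resulting points. They form a packing, with second-moment matrix $\Sigma'$ say. Concavity gives $\operatorname{tr}\Sigma'^{2/r}\le\sum_c(\Sigma'_{cc})^{2/r}$. Bounding each term with $c\ne1,a$ by its tangent line at $\tau_c$ shows that these terms sum to at most $\mathcal E'+2/r$. Optimality therefore gives
$$\tau_1^{2/r}+\tau_a^{2/r}\le2(4J^2)^{2/r}+2/r=(2+o(1))(\tau_1\tau_a)^{1/r}.$$
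So $(\tau_1/\tau_a)^{1/r}\to1$, which proves the claim.

Finally, $\operatorname{tr}\Sigma\le\tau_1^{1-2/r}\mathcal E_*=e^{r/2+o(r)}$. By Markov's inequality, all but $k/r$ points have norm at most $e^{r/4+o(r)}$. Combining the two norm bounds with part 1 gives $w_j=e^{-r/4+o(r)}$ for all but $o(k)$ classes. $\square$
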